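# Isolation and Connectedness of Efficient Solutions in the Biobjective Assignment Problem with Gaussian Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient sets of combinatorial problems can be disconnected, but experiments have suggested that random instances may still be tractable by neighborhood search. We analyze the biobjective $n\times n$ assignment problem with independent standard normal costs, calling two solutions adjacent if they differ in at most $k$ rows. With probability tending to one, and up to powers of $\ln n$, there are $n^{3/2}$ efficient solutions, of which $n^{3/4}$ are supported and at most $kn$ have an efficient neighbor. Thus almost every efficient solution is isolated when $k$ is below $\sqrt n$ by a suitable polylogarithmic factor. When $k$ exceeds $\sqrt n$ by such a factor, the whole efficient set is connected. It is also covered by $n^{3/4+o(1)}$ faces of the assignment polytope of polylogarithmic dimension.

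**Keywords:** Multiple objective combinatorial optimization; assignment problem; connectedness; neighborhood search; average-case analysis

## 1 Introduction and problem formulation

If the efficient solutions of a multiple objective problem are linked by small modifications, all of them can be reached from any one of them. Gorski, Klamroth and Ruzika (2011) showed that this property fails for most classical problems. They proposed an average-case theory as a possible justification for adjacency-based algorithms, and they asked for the size and structure of the clusters of efficient solutions. We take up both questions for the assignment problem.

Assignments are identified with permutations $x\in S_n$ of $[n]=\{1,\dots,n\}$. For a matrix $h$ we write $h(x)=\sum_i h_{i,x(i)}$. The problem is

$$\min\ f(x)=(c^1(x),c^2(x))\qquad\text{s.t. } x\in S_n .$$

Throughout, the $2n^2$ entries of $c^1$ and $c^2$ are independent standard normal variables. An assignment $x$ is *efficient* if no $y$ satisfies $f(y)\le f(x)$ componentwise and $f(y)\ne f(x)$. It is *supported* if it minimizes a weighted sum of the objectives with positive weights. The efficient set is denoted by $X_E$. Adding a constant to all costs does not change $X_E$, so negative costs are immaterial.

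**Definition 1.1** *Let $d(x,y)=|\{i:x(i)\ne y(i)\}|$. The graph $\mathcal G_k$ has vertex set $X_E$, and distinct $x,y\in X_E$ are adjacent in it if $d(x,y)\le k$.*

The number of row swaps needed to turn $x$ into $y$ lies between $d(x,y)/2$ and $d(x,y)$. Up to a factor two in $k$, these are therefore the graphs that Gorski et al. (2011) associate with the row swap.

### Literature review

Isermann (1977) proved connectedness for multiple objective linear programs. Ehrgott and Klamroth (1997) gave counterexamples for shortest paths and spanning trees, but expected disconnected instances to be uncommon in practice. Gorski et al. (2011) added many problem classes, including the assignment problem. Their experiments and those of Liefooghe et al. (2013) found random knapsack instances to be mostly connected. Positive results are known for matroids with a binary objective (Gorski et al., 2021), and adjacency can be used to compute extreme supported points (Bachtler et al., 2026).

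Beier et al. (2007) bounded the expected number of efficient solutions of a biobjective binary problem with $N$ variables and random costs by $O(N^2)$. Here this gives $O(n^4)$. We know of no earlier determination of the true exponent, and of no average-case connectedness theorem for assignments.

For one objective, Houdayer and Martin (1998) predicted heuristically and numerically that near-optimal random matchings differ from the optimum along cycles of length about $\sqrt n$. Bell and Frieze (2023) condition on dual variables and count nonbasic edges. They work with a different basis, and we use none of their estimates. A description of the optimum through potentials and a tree factor also appears in Mordant (2026). Our use of subset sums to close an integrality gap follows Dyer and Frieze (1989). The search in Lemma 3.3 is in the spirit of Krivelevich and Sudakov (2013), and Lemma 4.2 adapts the idea of Beier et al. (2007) of varying one coefficient at a time.

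### Contribution of this work

Put $L=\ln n$.

**Theorem 1.1** *There is an absolute constant $C$ such that, for independent standard normal costs, the following hold with probability tending to one as $n\to\infty$.*

1. *$n^{3/2}L^{-C}\le |X_E|\le n^{3/2}L^{C}$, and the number of supported solutions lies between $n^{3/4}L^{-C}$ and $n^{3/4}L^{C}$.*
2. *For every $k\ge2$, at most $knL^C$ vertices of $\mathcal G_k$ have a neighbor.*
3. *$\mathcal G_k$ is connected for every $k\ge \sqrt n\,L^C$.*
4. *$X_E$ is covered by at most $n^{3/4}L^C$ faces of the assignment polytope. Each has dimension at most $L^C$ and contains a supported solution.*

**Corollary 1.1** *In the same model, let $2\le k\le\sqrt n\,L^{-2C-1}$. With probability tending to one, a fraction $1-o(1)$ of the efficient solutions are isolated in $\mathcal G_k$, and only a fraction $o(1)$ can be reached in $\mathcal G_k$ from the set of all supported solutions.*

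Section 2 compares an optimal basis with a random mapping. Section 3 uses this comparison to describe near-optimal assignments. Theorem 1.1 is proved in Section 4, and Section 5 lists open questions.

From now on $c$ and $C$ are positive constants that may change between occurrences, and $n$ is large. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $O(n^{-10})$. It is *negligible* if its probability is at most $e^{-cL^2}$. For a binomial variable $Y$ with mean $\mu$ we use the bounds $\Pr(Y\le\mu/2)\le e^{-\mu/8}$ and $\Pr(Y\ge y)\le2^{-y}$ for $y\ge6\mu$.

## 2 The distribution of an optimal basis

In Sections 2 and 3, $h$ is a matrix of independent standard normal entries and $z$ is its optimal assignment. We call $\ell(x)=h(x)-h(z)$ the *loss* of $x$. We relabel the columns so that $z$ is the identity. By symmetry, this is the same as conditioning on $z=\mathrm{id}$.

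Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. The hazard rate $H=\varphi/\bar\Phi$ is increasing.

### 2.1 Bases and random mappings

Give the arc $(i,j)$ of the complete digraph on $[n]$ the length $h_{ij}-h_{ii}$. All cycles have positive length. Let $-v_i$ be the distance from $i$ to $n$. For $i<n$, let $\sigma(i)$ be the successor of $i$ on its almost surely unique shortest path to $n$. Put

$$u_i=h_{ii}-v_i,\qquad t_{ij}=u_i+v_j,\qquad r_{ij}=h_{ij}-t_{ij}.$$

Then $r\ge0$, $r_{ii}=r_{i\sigma(i)}=0$ and $\ell(x)=r(x)$. The $2n-1$ positions $(i,i)$ and $(i,\sigma(i))$ form an optimal basis with dual solution $(u,v)$.

Fix a tree $\sigma$ directed towards $n$. Its basic entries correspond to $(u,v)$, with $v_n=0$, by a linear map of determinant $\pm1$. Up to a null set, the identity is optimal with tree $\sigma$ exactly when all other entries satisfy $h_{ij}>t_{ij}$. Hence $(u,v,\sigma)$ has density

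$$n!\,\prod_{i,j}\bar\Phi(t_{ij})\,\prod_i H(t_{ii})\,\prod_{i<n}H(t_{i\sigma(i)}).\tag{1}$$

Given $(u,v,\sigma)$, the nonbasic $r_{ij}$ are independent, with

$$\Pr(r_{ij}>s)=\bar\Phi(t_{ij}+s)/\bar\Phi(t_{ij}),\qquad s\ge0.\tag{2}$$

**Definition 2.1** *Fix $(u,v)$ and put $P_{ij}=H(t_{ij})/\sum_lH(t_{il})$. In the* free model, *$\sigma(n)=n$, and the $\sigma(i)$ with $i<n$ are independent with $\Pr(\sigma(i)=j)=P_{ij}$, where $j=i$ is allowed. Then $r_{ii}=r_{i\sigma(i)}=0$, and the other $r_{ij}$ are drawn independently from (2).*

The rows of $r$ are independent in the free model. By (1), the true law given $(u,v)$ is the free law conditioned on $\sigma$ being a tree directed towards $n$.

**Lemma 2.1** *Let $i^*$ maximize $v_i$ over $i<n$. In the free model, $\sigma$ is such a tree with probability at least $P_{i^*n}/n$.*

**Proof:** Number the indices so that $v_1\ge\dots\ge v_{n-1}$. Let $M_j$ be the restriction of $I-P$ to $\{j,\dots,n-1\}$, with $\det M_n=1$. By the matrix-tree theorem, the probability in question is $\det M_1$.

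Start the Markov chain $P$ at $j$. Let $\rho_j$ be the probability that its first visit to $\{1,\dots,j\}\cup\{n\}$ at a positive time is at $j$. Cramer's rule gives

$$\det M_{j+1}/\det M_j=(M_j^{-1})_{jj}=1/(1-\rho_j).$$

We have $P_{il}\ge P_{ij}$ for all $i$ and all $l<j$. So that first visit is at least as likely to be at $l$ as at $j$, and $\rho_j\le1/j$. Also $\rho_1\le1-P_{1n}$. Therefore $\det M_1\ge P_{1n}\prod_{j=2}^{n-1}(1-1/j)\ge P_{1n}/n$. □

### 2.2 Regularity of the dual solution

**Lemma 2.2** *There is $\Lambda=L^{O(1)}$, $\Lambda\ge L$, such that w.v.h.p. $(u,v)$ is* regular *in the following sense. For some $J\subseteq[n]$ with $|J|\ge n/2$:*

- *(R1) $P_{ij}\le\Lambda/n$ for all $i,j$, and $P_{ij}\ge1/(\Lambda n)$ for all $i$ and all $j\in J$.*
- *(R2) $H(t_{ij}+1/L)\le\Lambda/n$ for all $i,j$, and $H(t_{ij})\ge1/(\Lambda n)$ for $i,j\in J$.*
- *(R3) $|t_{ij}|\le30\sqrt L$ for all $i,j$.*

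**Proof:** W.v.h.p. all $|h_{ij}|\le10\sqrt L$. Since $v_j-v_i\le h_{ij}-h_{ii}$, the *spread* $\max v-\min v$ is then at most $20\sqrt L$, and (R3) holds. Define $b\sim\sqrt{2L}$ by $\Phi(-b)=L^4/n$, and put $u^*=-b-\max v$.

*Step 1.* We show that w.v.h.p.

$$\sum_l\Phi(u^*+v_l)>1.\tag{3}$$

Define

$$R_i(v)=\sum_{j\ne i}\int\varphi(s+v_i)\varphi(s+v_j)\prod_{l\ne i,j}\bar\Phi(s+v_l)\,ds=\int\varphi'(s+v_i)\prod_{l\ne i}\bar\Phi(s+v_l)\,ds .$$

The second equality is integration by parts, and it shows $R_i\le1$.

Suppose the spread is at most $21\sqrt L$. Integrating only over $s+\max v\in[-3\sqrt L-1,-3\sqrt L]$ shows that each summand of $R_i$ is at least $n^{-C}$. Likewise, $\int\varphi(s+v_n)\prod_{l<n}\bar\Phi(s+v_l)\,ds$ lies in $[n^{-C},1]$. Now sum (1) over $\sigma$ and integrate over $u$, one row at a time. The density $p$ of $v$ satisfies

$$n^{-C}\prod_{i<n}R_i(v)\le p(v)/n!\le\prod_{i<n}R_i(v).\tag{4}$$

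The upper bound sums over all maps with $\sigma(i)\neq i$ for $i<n$. The lower bound uses Lemma 2.1. We regard $v$ modulo the addition of constants.

Let $v$ violate (3), have spread at most $20\sqrt L$, and attain its maximum at $j$. Obtain $v'$ by lowering $v_j$ by $1$. Consider $i\ne j$ such that $v_l\ge v_i$ for at least $L^2$ indices $l\notin\{i,j\}$. Put

$$\psi(s)=\varphi'(s+v_i)\prod_{l\ne i}\bar\Phi(s+v'_l),\qquad \chi(s)=\frac{\bar\Phi(s+v_j)}{\bar\Phi(s+v_j-1)} .$$

Then $R_i(v')=\int\psi$ and $R_i(v)=\int\psi\chi$. The function $\psi$ is negative only for $s>-v_i$, so its negative part has integral at most $2^{-L^2}$. The function $\chi$ is decreasing, with values in $(0,1)$. At $s_1=u^*-1/b$ it satisfies

$$1-\chi(s_1)\ge\Phi(-b-1/b)-\Phi(-b-1/b-1)\ge cL^4/n .$$

For $s\le u^*$ the product in $\psi$ is at least $1/4$, because (3) fails and $1-y\ge4^{-y}$ on $[0,1/2]$. Moreover, $u^*+v_i\le-b$ gives $\varphi(u^*+v_i)\ge e\,\varphi(s_1+v_i)$. Consequently

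$$\int_{s_1}^{u^*}\psi\ \ge\ \frac{e-1}4\,\varphi(s_1+v_i)\ \ge\ \frac{e-1}4\int_{-\infty}^{s_1}\psi .$$

A constant fraction of the positive mass of $\psi$ thus lies to the right of $s_1$. It follows that

$$R_i(v)\le(1-cL^4/n)\big(R_i(v')+2^{-L^2}\big)\le\big(1-cL^4/(2n)\big)R_i(v').$$

The remaining $O(L^2)$ indices satisfy $R_i(v)\le n^CR_i(v')$. By (4), $p(v)\le e^{CL^3-cL^4}p(v')$. For fixed $j$ the map $v\mapsto v'$ preserves Lebesgue measure. Integrating and summing over $j$ completes Step 1.

*Step 2.* Put $\delta=(\ln L)/b$. Condition on $\sigma$ and on a vector $v$ of spread at most $20\sqrt L$ satisfying (3). By (1), the density of $u_i$ is proportional to

$$\varphi(s+v_i)\,\varphi(s+v_{\sigma(i)})\prod_{l\ne i,\sigma(i)}\bar\Phi(s+v_l),$$

with only the first factor $\varphi$ if $i=n$. The integral of this expression is at least $n^{-C}$.

Since $(\ln\Phi)'(t)\ge|t|$ for $t<0$, we have $\Phi(t+3\delta)\ge L^2\Phi(t)$ for $t\le-b$. By (3), the product is therefore at most $e^{2-L^2}$ for $s\ge u^*+3\delta$. Hence w.v.h.p.

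$$t_{ij}\le-b+3\delta\quad\text{for all } i,j .$$

*Step 3.* Before relabeling, the number of entries of $h$ below $-b-5\delta$ is binomial with mean at most $n/L$. So $J=\{j:t_{jj}\ge-b-5\delta\}$ has at least $n/2$ elements w.v.h.p. For $j\in J$ and every $l$ we have $v_l-v_j=t_{jl}-t_{jj}\le8\delta$. In particular, $t_{ij}\ge-b-13\delta$ for $i,j\in J$.

On $[-30\sqrt L,0]$ we have $0\le(\ln H)'(t)=H(t)-t\le31\sqrt L$. A change of $O(\delta)$ in the argument thus changes $H$ by a factor $L^{O(1)}$. Since $H(-b)\sim bL^4/n$, this gives (R2). It also gives $H(t_{il})\le L^{O(1)}H(t_{ij})$ for all $i,l$ and all $j\in J$, which implies (R1). □

**Corollary 2.1** *A property whose failure is negligible in the free model, uniformly over regular $(u,v)$, holds w.v.h.p. in the true model.*

**Proof:** (R2) and (R3) imply $P_{ij}\ge n^{-C}$. By Lemma 2.1, conditioning on a tree multiplies probabilities by at most $n^{C+1}$. □

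## 3 Near-optimal assignments

**Definition 3.1** *A* scale *is a number $\varepsilon=L^\alpha/\sqrt n$ with a constant $\alpha\ge0$. The digraph $D_\varepsilon$ on $[n]$ has the arcs $(i,j)$ with $i\ne j$ and $r_{ij}\le\varepsilon$. An arc is* nonbasic *if $j\ne\sigma(i)$. The set of vertices reachable from a directed cycle of $D_\varepsilon$ is $Q_\varepsilon$. The set of assignments $x$ with $r_{i,x(i)}\le\varepsilon$ for all $i$ is $X_\varepsilon$.*

The set $X_\varepsilon$ is the vertex set of a face of the assignment polytope, and it contains every assignment of loss at most $\varepsilon$. Its members correspond to the families of vertex-disjoint cycles in $D_\varepsilon$.

Given regular $(u,v)$ and given $\sigma$, the nonbasic arcs appear independently. Each has probability at most $\Lambda\varepsilon/n$, and at least $\varepsilon/(2\Lambda n)$ if both ends lie in $J$.

We also use a trace bound. Let $M\ge0$ have entries at most $2\Lambda/n$ and row sums at most $\omega$, where $\omega\geq1$. Weight a cycle by the product of its entries. Then the cycles of length $l$ have total weight at most

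$$\operatorname{tr}(M^l)/l\le2\Lambda\omega^{l}/l.\tag{5}$$

Exponents in $L^{O(1)}$ may depend on previously chosen exponents, but never on $n$ or $k$.

### 3.1 Distances between near-optimal assignments

**Lemma 3.1** *For every scale $\varepsilon$ there is $m=m(\varepsilon)=L^{O(1)}$, $m\ge L^2$, such that w.v.h.p. $|Q_\varepsilon|\le m\sqrt n$ and at most $m$ nonbasic arcs start in $Q_\varepsilon$. In that case the face spanned by $X_\varepsilon$ has dimension at most $m$, and*

$$|X_\varepsilon|\le2^m,\qquad d(x,y)\le m\sqrt n,\qquad \ell(x)\le m\varepsilon\qquad(x,y\in X_\varepsilon).\tag{6}$$

**Proof:** The last sentence holds because members of $X_\varepsilon$ move only vertices of $Q_\varepsilon$, and a point of the polytope is determined by its nonbasic variables.

For the first sentence we work in the free model. Put $A=\Lambda\varepsilon\sqrt n$ and $B=A\Lambda^2L^2$. Let $\mathrm{Cl}(U)$ be the set of vertices reachable from $U$ in $D_\varepsilon$. We claim that, outside a negligible event, every $U$ of size $s$ with $1\le s\le\sqrt n$ satisfies

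$$|\mathrm{Cl}(U)|\le B\sqrt{ns},\quad\text{and at most }12ABs\text{ nonbasic arcs start in }\mathrm{Cl}(U).\tag{7}$$

Fix $U$, declare its vertices discovered, and put $T=\lceil B\sqrt{ns}\,\rceil$. In each of $T$ steps, reveal the row of a discovered vertex not yet treated, and declare its out-neighbors discovered. If there is no such vertex, use any untreated vertex. Except with probability $2^{-12ABs}$, at most $12ABs$ nonbasic arcs are found.

By (R1), for $i<n$ we may generate $\sigma(i)$ so that with probability $1/(2\Lambda)$ it is a uniform draw from $J$. Except with probability $e^{-cT/\Lambda}$ there are at least $2q$ such draws, where $q=\lfloor T/(8\Lambda)\rfloor$. The first $q$ of them either contain $q/2$ repetitions or cover $q/2$ values. In the second case each of the next $q$ draws hits these values with probability at least $q/(2n)$. Except with probability $e^{-q^2/(16n)}$, the number of repetitions is therefore at least

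$$q^2/(4n)\ge ABsL^2/400 .$$

If $|\mathrm{Cl}(U)|\ge T$, then at least $T$ vertices are discovered. This allows at most $s+12ABs$ repetitions, a contradiction. Thus (7) fails for $U$ with probability at most $e^{-csL^2}$, and a union bound proves the claim.

By (5), the expected number of cycles of length at most $\sqrt n/A$ is some $\mu\le C\Lambda L$. Disjoint cycles use different rows. So the probability of $s$ disjoint cycles of this kind is at most $\mu^s/s!$, which is negligible for $s=\lceil\Lambda L^2\rceil$.

If there are $s\le\sqrt n$ disjoint longer cycles, apply (7) to one vertex of each. This gives $s\sqrt n/A\le B\sqrt{ns}$, so $s\le A^2B^2$. Every family of disjoint cycles therefore has at most $s_0=2A^2B^2$ members.

Choose one vertex from each cycle of a maximal family, and call this set $U$. Every cycle meets a member of the family, so $Q_\varepsilon=\mathrm{Cl}(U)$. Now apply (7) and Corollary 2.1. □

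**Lemma 3.2** *For every scale $\varepsilon$ and $2\le k\le\sqrt n$, the probability that $X_\varepsilon$ contains distinct $x,y$ with $d(x,y)\le k$ is at most $L^{O(1)}k/\sqrt n$.*

**Proof:** In a digraph $D$, let $N(j)$ be the set reachable from $j$ by at most $k$ arcs, and let $Q$ be the set reachable from cycles. Define

$$\Pi(D)=\{(i,j):i\in N(j)\}\cup\{(i,j):i\in Q,\ N(j)\cap Q\ne\emptyset\}.$$

This set can only grow when arcs are added.

Suppose $x$ and $y$ are as in the statement. One of them, say $y$, uses a nonbasic arc $a=(i,j)$ that the other does not use. All vertices moved by $x$ lie on cycles of $D_\varepsilon-a$. Follow the cycle of $y$ from $j$ to $i$. At most $k$ of its vertices are fixed by $x$, so within $k$ steps we reach either $i$ or a vertex moved by $x$. In both cases $a\in\Pi(D_\varepsilon-a)$.

Given $(u,v,\sigma)$, the presence of $a$ is independent of $D_\varepsilon-a$. Summing over $a$ bounds the probability in question by

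$$O(n^{-10})+(\Lambda\varepsilon/n)\,\mathbb E|\Pi(D_\varepsilon)| .$$

Since $|\Pi|\le n^2$, it suffices to show that $|\Pi(D_\varepsilon)|\le L^{O(1)}kn$ w.v.h.p.

We use the free model and the notation of the preceding proof. Let $\mathcal C$ be the event that (7) holds for all $U$. On $\mathcal C$ we have $|N(j)|\le k':=(12AB+1)(k+1)$. Indeed, $N(j)$ is covered by the $k$-step $\sigma$-paths from $j$ and from the heads of the nonbasic arcs starting in $\mathrm{Cl}(\{j\})$. This bounds the first part of $\Pi$.

For the second part, fix $U$ with $|U|\le s_0$. Let $\xi$ be the fraction of vertices $j$ for which $N(j)$ meets $\mathrm{Cl}(U)$. Draw independent uniform vertices $j_1,\dots,j_q$, where $q=\lceil s_0L^2\rceil$. Explore $\mathrm{Cl}(U)$, and then $N(j_1),\dots,N(j_q)$ in successive rounds. On $\mathcal C$, each round reveals at most $k'$ rows, and at most $V=B\sqrt{ns_0}+qk'\le L^{O(1)}\sqrt n$ vertices are discovered in total. Stop if either bound is exceeded.

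If $N(j_t)$ meets $\mathrm{Cl}(U)$, then either $j_t$ was discovered before round $t$, or a newly revealed row has an arc to such a vertex. Given the past, this has probability at most

$$\rho=2\Lambda(k'+1)V/n\le L^{O(1)}k/\sqrt n .$$

Hence $\mathbb E[\xi^q1_{\mathcal C}]\le\rho^q$, and $\Pr(\xi>e\rho,\ \mathcal C)\le e^{-q}$. Outside a negligible event, $\xi\le e\rho$ therefore holds for all such $U$, including one with $\mathrm{Cl}(U)=Q_\varepsilon$. The second part of $\Pi$ then has at most $m\sqrt n\cdot e\rho n\le L^{O(1)}kn$ elements. □

### 3.2 Existence and number of near-optimal assignments

**Lemma 3.3** *For every integer $K=L^{O(1)}$ there is a scale $\varepsilon$ such that w.v.h.p. $D_\varepsilon$ contains $K$ disjoint cycles with lengths between $\sqrt n$ and $4\Lambda L\sqrt n$.*

**Proof:** We search $D_\varepsilon$ in the free model. We maintain a set of *seen* vertices, initially $\{n\}$, and a directed path $\Gamma$ whose last vertex has an unrevealed row. Vertices become seen when they join $\Gamma$. Whenever $\Gamma$ is empty, it is restarted at an unseen vertex. A step reveals $\sigma(i)$ for the last vertex $i$ and continues as follows.

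- If $\sigma(i)$ is unseen, append it and reveal the rest of row $i$. If $i$ has a nonbasic arc to another unseen vertex, mark one such vertex as seen and *reserve* it for $i$. In that case $i$ is a *fork*.
- If $\sigma(i)$ is seen, the step is a *collision*. If it closes a cycle of length at least $\sqrt n$ on $\Gamma$, record the cycle and empty $\Gamma$. This ends a *phase*.
- After any other collision, *backtrack*. Delete vertices from the end of $\Gamma$ until it is empty or ends in a fork whose reserved vertex is unused. In the latter case append that vertex.

Run $T=3Ks$ steps, where $s=\lceil\Lambda L\sqrt n\,\rceil$. At most $4T$ vertices are seen. All assertions below hold outside negligible events.

Each step is a collision with conditional probability at most $4T\Lambda/n$. So there are at most $N=24T^2\Lambda/n=L^{O(1)}$ collisions. This number does not depend on $\varepsilon$.

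Call a step a *break* if it is a collision or creates a fork. Given the past, one of the next two steps is a break with probability at least $\varepsilon/(20\Lambda^2)$. Indeed, the first leads into $J$ with probability at least $1/(2\Lambda)$, and $J$ always has at least $n/4$ unseen vertices. Hence any $w=\lceil\Lambda^2L^2/\varepsilon\rceil$ consecutive steps contain a break.

Cut the sequence of treated vertices after each break. This gives blocks of length at most $w$. Backtracking deletes whole blocks, each ending in a collision or in a fork whose reserve has been used. There are at most $2N$ such blocks. Choose the scale $\varepsilon$ so that $2Nw\le\sqrt n$. Backtracking then deletes at most $\sqrt n$ vertices in total.

Consider a phase that lasts at least $2s$ steps. At least $s/(4\Lambda)$ of its first $s$ steps lead into $J$. From step $2s$ until the phase ends, $\Gamma$ therefore contains at least

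$$s/(4\Lambda)-N-\sqrt n\ge s/(8\Lambda)$$

vertices of $J$ that are each followed on $\Gamma$ by at least $s-N-\sqrt n\ge\sqrt n$ vertices. By (R1), a step in such a state ends the phase with probability at least $s/(8\Lambda^2n)$. The probability of surviving $s$ such steps is at most $e^{-L^2/8}$.

So each of the first $K$ phases ends within $3s$ steps. The recorded cycles are disjoint and have length at most $3s$. □

**Lemma 3.4** *For given $T\le n$ and $\beta\ge L^3$, w.v.h.p.*

$$\sum_{x:\,d(x,z)\le T}e^{-\beta\ell(x)}\le\exp\big(2\Lambda T/\beta+\Lambda L^2\big).$$

**Proof:** In the free model, (R2) gives for $i\ne j$

$$\mathbb E\,e^{-\beta r_{ij}}\le P_{ij}+\frac{\Lambda}{\beta n}+e^{-\beta/L}\le P_{ij}+\frac{2\Lambda}{\beta n}=:M_{ij}.$$

The row sums of $M$ equal $\omega=1+2\Lambda/\beta$. By independence of the rows, the expected sum is at most $\omega^T$ times the total weight, under $M/\omega$, of all families of disjoint cycles. By (5), this weight is at most $\exp(\sum_{l\le n}2\Lambda/l)$. Apply Markov's inequality with the factor $e^{L^2}$, and then Corollary 2.1. □

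## 4 Connectedness results for the biobjective problem

For $\theta\in[0,\pi/2]$ put $\lambda_\theta=(\cos\theta,\sin\theta)$ and $\lambda_\theta^\perp=(-\sin\theta,\cos\theta)$. The matrices

$$h^\theta=\cos\theta\,c^1+\sin\theta\,c^2,\qquad g^\theta=-\sin\theta\,c^1+\cos\theta\,c^2$$

are independent, and each has independent standard normal entries. Write $z_\theta$, $\ell_\theta$ and $X^\theta_\varepsilon$ for the objects of Section 3 belonging to $h^\theta$. The *displacement* of $x$ is $\gamma_\theta(x)=g^\theta(x)-g^\theta(z_\theta)$. Thus

$$f(x)=f(z_\theta)+\ell_\theta(x)\lambda_\theta+\gamma_\theta(x)\lambda_\theta^\perp,$$

$$h^{\theta+t}(x)-h^{\theta+t}(z_\theta)=\ell_\theta(x)\cos t+\gamma_\theta(x)\sin t.\tag{8}$$

Given $h^\theta$, the displacement of $x$ is centered normal with variance $2d(x,z_\theta)$. By (6) and a union bound, for fixed $\theta$ and a fixed scale $\varepsilon$ we have w.v.h.p.

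$$|\gamma_\theta(x)|\le W(\varepsilon):=3m(\varepsilon)n^{1/4}\qquad\text{for all }x\in X_\varepsilon^\theta.\tag{9}$$

Put $W_0=W(n^{-1/2})$. Let $F$ be the set of nondominated points of $\operatorname{conv}f(S_n)$. Almost surely $f$ is injective and no three images are collinear. So $F$ is a polygonal line whose vertices are the images of the supported solutions.

### 4.1 Location of the efficient solutions

We use the following theorem of Lueker (1998). There is a constant $C$ such that, for $0<\delta<1/3$ and at least $C\ln(1/\delta)$ independent uniform variables on $[-1,1]$, with probability at least $1-\delta$ every point of $[-1/2,1/2]$ is within $\delta$ of a subset sum.

**Lemma 4.1** *There is a scale $\varepsilon_1$ such that, for fixed $\theta$, w.v.h.p. every $s\in[-W_0,W_0]$ admits an assignment $x$ with $\ell_\theta(x)\le\varepsilon_1$ and $|\gamma_\theta(x)-s|\le1/n$.*

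**Proof:** Put $G=\lceil2W_0n^{-1/4}\rceil$ and apply Lemma 3.3 with $K=\lceil4G\Lambda L^3\rceil$. By (6), every subfamily of the $K$ cycles gives an assignment whose loss is at most a suitable scale $\varepsilon_1$.

Given $h^\theta$, the displacements of the cycles are independent centered normal variables with variances between $2\sqrt n$ and $8\Lambda L\sqrt n$. Each is a mixture in which the uniform law on $[-n^{1/4},n^{1/4}]$ has weight $1/(\Lambda L)$. So w.v.h.p. we obtain $G$ groups of at least $L^2$ independent uniform variables.

Apply Lueker's theorem with $\delta=n^{-11}$ to each group, with target $s/G$. The union of the selected cycles gives $x$. □

Let $\Theta$ be the set of multiples of $\pi/(6n^3)$ in $[0,\pi/2]$. W.v.h.p. all entries of $c^1$ and $c^2$ are at most $10\sqrt L$ in absolute value. Changing $\theta$ by at most one grid step then changes each $\ell_\theta(x)$ by at most $1/n$.

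We use a bounded number of w.v.h.p. statements for each $\theta\in\Theta$. The event $\mathcal E$ that all of them hold has probability $1-O(n^{-7})$.

Put $\varepsilon_2=L\varepsilon_1$ and $W_2=W(\varepsilon_2)$. Enlarging $m(\varepsilon_2)$ if necessary, assume $W_2\ge W_0$. Let $\tau=1/(8\sqrt n\,W_2)$.

**Proposition 4.1** *On $\mathcal E$ the following hold.*

*(a) Each edge of $F$ has length at most $3W_0$. Each point of $F$ is within distance $2\varepsilon_1$ of $f(S_n)$.*

*(b) Each efficient $x$ satisfies $\ell_\theta(x)\le3\varepsilon_1$ for some $\theta\in\Theta$.*

*(c) If $\theta,\theta'\in\Theta$, $|\theta-\theta'|\le\tau$ and $\ell_\theta(x)\le3\varepsilon_1$, then $\ell_{\theta'}(x)\le\varepsilon_2$.*

**Proof:** (a) Both ends of an edge minimize one weighted sum. At the nearest grid angle their losses are at most $1/n$, so their displacements are at most $W_0$ in absolute value. The same bounds hold along the edge. Lemma 4.1 now gives the second assertion.

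(b) Let $s\ge0$ be maximal such that $y=f(x)-(s,s)$ lies in $\operatorname{conv}f(S_n)+\mathbb R^2_{\ge0}$. Some point of $F$ is at most $y$ componentwise. By (a) and the efficiency of $x$, we get $s\le2\varepsilon_1$. A supporting line at $y$ has a normal $\lambda_\theta$, and $\ell_\theta(x)\le\sqrt2\,s$. Pass to the nearest grid angle.

(c) Walk along $F$ from $f(z_\theta)$ to $f(z_{\theta'})$. Each vertex on the way is optimal for an angle between $\theta$ and $\theta'$. By (8) it satisfies $\ell_\theta\le|\gamma_\theta|\tan\tau$.

If one vertex has $|\gamma_\theta|\le W_2$, then by (a) the next has $|\gamma_\theta|\le4W_2$. Its loss is therefore at most $n^{-1/2}$, and (9) improves the bound to $|\gamma_\theta|\le W_2$. By induction, $|\gamma_\theta(z_{\theta'})|\le W_2$. Also $|\gamma_\theta(x)|\le W_2$ by (9). Hence (8) gives $\ell_{\theta'}(x)\le3\varepsilon_1+2W_2\tau\le\varepsilon_2$. □

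Fix a set $\Theta'\subseteq\Theta\cap(0,\pi/2)$ of $O(1/\tau)\le L^{O(1)}n^{3/4}$ angles that comes within $\tau$ of every angle of $\Theta$. On $\mathcal E$, parts (b) and (c) give

$$X_E\subseteq\bigcup_{\theta\in\Theta'}X^\theta_{\varepsilon_2}.\tag{10}$$

**Proof of Theorem 1.1, parts 3 and 4:** Part 4 follows from (10) and Lemma 3.1, since $z_\theta\in X^\theta_{\varepsilon_2}$.

Let $k\ge m(\varepsilon_2)\sqrt n$. For $\theta\in\Theta$, the minimizer $z_\theta$ is almost surely unique, and hence efficient. By (10) and (6), every efficient solution is equal or adjacent in $\mathcal G_k$ to one of these minimizers. For consecutive grid angles $\theta,\theta'$ we have $\ell_\theta(z_{\theta'})\le1/n$. So $z_\theta$ and $z_{\theta'}$ are also equal or adjacent. □

### 4.2 The number of efficient solutions

**Lemma 4.2** *Fix $\theta\in(0,\pi/2)$ and a scale $\varepsilon$. Condition on data $(u,v,\sigma,D_\varepsilon)$ of $h^\theta$ that are regular and satisfy the conclusion of Lemma 3.1.*

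*(a) The conditional expectation of $|X_E\cap X^\theta_\varepsilon|$ is at most $L^{O(1)}n^{3/4}$.*

*(b) The conditional expected number of $s\in[-n^{-3/4},n^{-3/4}]$ for which $\ell_\theta+s\gamma_\theta$ has several minimizers on $X_\varepsilon^\theta$ is at most $L^{O(1)}$.*

**Proof:** We drop the index $\theta$. The conditioning fixes $X_\varepsilon$ and the at most $m$ nonbasic arcs used by its members. By (2) and (R3), their reduced costs $r_a$ are independent with densities at most $2/\varepsilon$.

Let $R$ be the length of the smallest interval containing $\gamma(X_\varepsilon)$. The standard bound on the maximum of $2^m$ normal variables gives $\mathbb E R\le4mn^{1/4}$. Now also fix $g$, one of the arcs $a$, and all reduced costs except $r_a$. Write $x_a=1$ if $x$ uses $a$, and $x_a=0$ otherwise.

Let $\Psi$ be a continuous piecewise linear function on an interval, not depending on $r_a$. Summing over its linear pieces gives

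$$\mathbb E\,|\{s:\Psi(s)=r_a\}|\le(2/\varepsilon)\operatorname{TV}(\Psi),\tag{11}$$

where $\operatorname{TV}$ denotes total variation.

(a) Put $\kappa(s)=\max\{s\tan\theta,-s\cot\theta\}$. Then $f(y)\le f(x)$ if and only if $\ell(x)\ge\ell(y)+\kappa(\gamma(x)-\gamma(y))$. For $\nu\in\{0,1\}$ define

$$\Psi_\nu(s)=\min\Big\{2m\varepsilon,\ \min_{y\in X_\varepsilon,\ y_a=\nu}\big[\ell(y)-\nu r_a+\kappa(s-\gamma(y))\big]\Big\}.$$

These functions do not depend on $r_a$. Their values lie in $[0,2m\varepsilon]$ and their slopes in $[-\cot\theta,\tan\theta]$. One of $\tan\theta$ and $\cot\theta$ is at most $1$. On the interval of length $R$, either the total ascent or the total descent of $\Psi_\nu$ is thus at most $R$. Hence $\operatorname{TV}(\Psi_\nu)\le2R+2m\varepsilon$ there.

Let $x\in X_\varepsilon$ be efficient, and put $s=\gamma(x)$.

- If $x_a=0$, then $\Psi_0(s)\le\ell(x)<\Psi_1(s)+r_a$.
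- If $x_a=1$, then $\Psi_1(s)+r_a\le\ell(x)<\Psi_0(s)$.

Order the efficient members of $X_\varepsilon$ by displacement. Between two consecutive ones that differ in $a$, the function $\Psi_0-\Psi_1$ takes the value $r_a$. Any two of them differ in some nonbasic arc. By (11), their expected number is at most

$$1+m\,(2/\varepsilon)(4\,\mathbb ER+4m\varepsilon)\le L^{O(1)}n^{3/4}.$$

(b) Use $\Psi_\nu(s)=\min\{\ell(y)-\nu r_a+s\gamma(y):y\in X_\varepsilon,\ y_a=\nu\}$ instead. Two minimizers that differ in $a$ give $\Psi_0(s)-\Psi_1(s)=r_a$. On the given interval, $\operatorname{TV}(\Psi_0-\Psi_1)\le2n^{-3/4}R$. Apply (11) and sum over $a$. □

**Proof of Theorem 1.1, part 1:** The upper bound on $|X_E|$ follows from (10), Lemma 4.2(a) and Markov's inequality.

Consider an edge of $F$ with normal angle $\theta''$. By Proposition 4.1(c), there is $\theta\in\Theta'$ such that both ends belong to $X^\theta_{\varepsilon_2}$ and $|\tan(\theta''-\theta)|\le2\tau\le n^{-3/4}$. By (8), the value $s=\tan(\theta''-\theta)$ is counted in Lemma 4.2(b). Markov's inequality gives the upper bound for supported solutions.

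For the lower bounds put $\mu=-\mathbb E\min_xh^\theta(x)$. Assigning the rows greedily shows $\mu/n\to\infty$. The minimum is a $\sqrt n$-Lipschitz function of $h^\theta$, and $g^\theta(z_\theta)$ is centered normal with variance $n$. Gaussian concentration therefore gives w.v.h.p.

$$f(z_\theta)=-\mu\lambda_\theta+O(L\sqrt n).$$

Between $f(z_{\pi/6})$ and $f(z_{\pi/2})$, the second coordinate thus drops by at least $n$. By Proposition 4.1(a), $F$ has at least $n/(3W_0)$ edges.

On this part of $F$ choose $\lfloor n/(7\varepsilon_1)\rfloor$ points whose second coordinates differ by at least $7\varepsilon_1$. For each chosen point $y$, Proposition 4.1(a) yields an efficient $x$ with $f(x)\le y+(2\varepsilon_1,2\varepsilon_1)$.

Suppose one $x$ served two points $y,y'$ with $y_2'\le y_2-7\varepsilon_1$. There is a supporting normal $\lambda_\theta$ at $y$ with $\sin\theta\ge1/2$. We would obtain

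$$\ell_\theta(x)\le2\varepsilon_1\cos\theta-5\varepsilon_1\sin\theta<0,$$

which is impossible. Hence $|X_E|\ge\lfloor n/(7\varepsilon_1)\rfloor$. □

### 4.3 Isolated efficient solutions

Lemma 3.2 concerns two assignments that are nearly optimal for the same weights. The next lemma shows that nearby efficient solutions have this property.

**Lemma 4.3** *Let $T=(m(\varepsilon_2)+1)\sqrt n$. There is a scale $\varepsilon_3\ge\varepsilon_2$ such that, on $\mathcal E$, every $\theta\in\Theta$ and every efficient $y$ with $d(y,z_\theta)\le T$ satisfy $\ell_\theta(y)\le\varepsilon_3$.*

**Proof:** Write $\ell=\ell_\theta(y)$, $\gamma=\gamma_\theta(y)$ and $\Delta=\|f(y)-f(z_\theta)\|$, so that $\Delta^2=\ell^2+\gamma^2$. Choose $\theta'\in\Theta$ with $\ell_{\theta'}(y)\le3\varepsilon_1$. By symmetry, assume $\theta'\ge\theta$. We first bound the loss in terms of $\Delta$, and then the displacement in terms of the loss.

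*Step 1.* Let $t_0$ be the least multiple of the grid step that is at least $20\varepsilon_1/W_0$. Put $q=\lfloor(\theta'-\theta)/t_0\rfloor$. We claim that $\Delta\ge qW_0/8$, and we may assume $q\ge1$. Set $\theta_i=\theta+it_0$ and $y_i=z_{\theta_i}$ for $0\le i<q$. Set $\theta_q=\theta'$ and $y_q=y$.

At the angle $\theta_{i+1}$, compare $y_{i+1}$ with the assignment that Lemma 4.1 provides at $\theta_i$ for $s=-W_0$. By (8),

$$\gamma_{\theta_i}(y_{i+1})\le-W_0+\frac1n+\frac{4\varepsilon_1}{\sin(\theta_{i+1}-\theta_i)}\le-\frac{W_0}2 .$$

Losses are nonnegative and $\langle\lambda_{\theta_i},\lambda^\perp_{\theta'}\rangle\le0$. Therefore

$$\big\langle f(y_{i+1})-f(y_i),\lambda^\perp_{\theta'}\big\rangle\le-\frac{W_0}2\cos(\theta'-\theta_i)\le0 .$$

At least half of these cosines are at least $1/2$. Summing proves the claim.

Thus $\theta'-\theta\le t_0(1+8\Delta/W_0)$. Since $\ell\le\ell_{\theta'}(y)+\|\lambda_\theta-\lambda_{\theta'}\|\Delta$, we obtain

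$$\ell\le3\varepsilon_1+t_0\Delta+8t_0\Delta^2/W_0\le A\big(n^{-1/2}+\Delta^2/n\big)\tag{12}$$

for a deterministic $A=L^{O(1)}$.

*Step 2.* Put $\beta=n/(16AT)$, which exceeds $L^3$. Given $h^\theta$, each $x$ with $d(x,z_\theta)\le T$ satisfies $\Pr(\gamma_\theta(x)^2>4Ts)\le2e^{-s}$. By Lemma 3.4 and a union bound, w.v.h.p. all such $x$ satisfy

$$\gamma_\theta(x)^2\le4T\big(\beta\ell_\theta(x)+2\Lambda T/\beta+2\Lambda L^2\big).$$

This statement is one of those included in $\mathcal E$. For $x=y$ it gives $A\gamma^2/n\le\ell/4+L^{O(1)}n^{-1/2}$. The bound on the entries gives $\ell\le30T\sqrt L$, so $A\ell^2/n\le\ell/4$. Substituting both in (12) yields $\ell\le L^{O(1)}n^{-1/2}$. □

**Proof of Theorem 1.1, part 2:** Let $2\le k\le\sqrt n$. For $\theta\in\Theta'$, let $\mathcal A_\theta$ be the event that the data $(u,v,\sigma,D_{\varepsilon_3})$ of $h^\theta$ satisfy the hypotheses of Lemma 4.2 and that $X^\theta_{\varepsilon_3}$ contains two distinct assignments at distance at most $k$. This event is determined by those data.

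Suppose $\mathcal E$ holds and $x,y$ are adjacent in $\mathcal G_k$. By (10), $x\in X^\theta_{\varepsilon_2}$ for some $\theta\in\Theta'$. Then $d(y,z_\theta)\le T$, so Lemma 4.3 puts both $x$ and $y$ in $X^\theta_{\varepsilon_3}$. On $\mathcal E$, the number of non-isolated vertices is therefore at most

$$\sum_{\theta\in\Theta'}|X_E\cap X^\theta_{\varepsilon_3}|\cdot1_{\mathcal A_\theta}.$$

By Lemmas 4.2(a) and 3.2, this sum has expectation at most

$$L^{O(1)}\cdot n^{3/4}\cdot n^{3/4}\cdot\frac{k}{\sqrt n}=L^{O(1)}kn .$$

Apply Markov's inequality with the factor $L^2$ to each power of two $k\le\sqrt n$. The total failure probability is $O(1/L)$. Monotonicity gives the assertion for all $k\le\sqrt n/2$. For larger $k$ it follows from part 1. □

## 5 Conclusion and further research directions

For the biobjective assignment problem with independent normal costs, passing to the average case does not make small neighborhoods sufficient. Almost every efficient solution forms its own cluster until about $\sqrt n$ rows may be changed at once. A polylogarithmic enlargement of the exchange size then leaves a single cluster. In the linear programming description the same solutions are much closer to the supported ones: each uses only polylogarithmically many nonbasic variables with respect to an optimal basis of a weighted sum problem.

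The following questions are not settled here.

- Gorski et al. (2011) also define adjacency through the edges of the assignment polytope. Part 4 of Theorem 1.1 does not decide whether $X_E$ is typically connected in that sense.
- Normality is used for the regularity of the dual solution and for the independence of loss and displacement. Uniform costs require additional arguments.
- The logarithmic factors have not been optimized, and the behavior of $\mathcal G_k$ inside the remaining window is open.
- We do not know the corresponding exponents for three or more objectives, or for the traveling salesman problem.

## References

Bachtler, O., F. Fritz, and S. Ruzika (2026). An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615.

Beier, R., H. Röglin, and B. Vöcking (2007). The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In *Proceedings of IPCO 2007*, 53–67.

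Bell, T. and A. M. Frieze (2023). Solving a random asymmetric TSP exactly in quasi-polynomial time w.h.p. arXiv:2308.02946, revised 2026.

Dyer, M. E. and A. M. Frieze (1989). Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research* 14, 162–176.

Ehrgott, M. and K. Klamroth (1997). Connectedness of efficient solutions in multiple criteria combinatorial optimization. *European Journal of Operational Research* 97, 159–166.

Gorski, J., K. Klamroth, and S. Ruzika (2011). Connectedness of efficient solutions in multiple objective combinatorial optimization. *Journal of Optimization Theory and Applications* 150, 475–497.

Gorski, J., K. Klamroth, and J. Sudhoff (2021). Biobjective optimization problems on matroids with binary costs. arXiv:2108.00709.

Houdayer, J. and O. C. Martin (1998). Droplet phenomenology and mean field in a frustrated disordered system. *Physical Review Letters* 81, 2554–2557.

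Isermann, H. (1977). The enumeration of the set of all efficient solutions for a linear multiple objective program. *Operational Research Quarterly* 28, 711–725.

Krivelevich, M. and B. Sudakov (2013). The phase transition in random graphs: A simple proof. *Random Structures & Algorithms* 43, 131–138.

Liefooghe, A., L. Paquete, and J. R. Figueira (2013). On local search for bi-objective knapsack problems. *Evolutionary Computation* 21, 179–196.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12, 51–62.

Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.
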